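# Budgeted Multi-Armed Bandits with Tight Regret Bounds at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic Budgeted Multi-Armed Bandit (MAB) problem, each play of one of $K$ arms yields a random reward and consumes a random part of a budget $B$. Heyden et al. stated an $\mathcal O(\log B)$ regret bound for their policy $\omega$-UCB. We introduce a policy, $\lambda$-UCB, with a finite-budget bound whose main term is tight up to an absolute constant, as a function of the budget, the gaps and the variances. The bound implies the optimal worst-case rate without logarithmic factors. The same policy attains the exact optimal coefficient of $\log B$. It knows neither the budget nor any parameter of the costs, which may be unbounded and correlated with the rewards. We also show that $\omega$-UCB itself can have nearly linear regret.

## 1 Introduction

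A Multi-Armed Bandit policy has to learn which of $K$ arms is best while it is already collecting their rewards. In the Budgeted MAB problem [1], every play also has a cost, and the game lasts until the costs add up to $B$. The best arm is then the one with the largest ratio $\lambda^*$ of expected reward to expected cost.

**Example 1 (Choosing a solver).** A team has a fixed amount of computing time and several randomized solvers (arms). A run may solve a task (reward) and takes a random time (cost). Most runs are very short, a few are very long, and long runs fail more often. No useful upper or lower bound on the running time is known.

Heyden, Arzamasov, Fouché and Böhm [2] proposed the upper confidence bound (UCB) policy $\omega$-UCB for rewards and costs in $[0,1]$. Their main result (Theorems 5 and 6) is a finite-budget regret bound of order $\log B$. This guarantee, and the others known to us, each have at least one of three limitations:

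- **(l1) Loose for finite budgets.** The bound is asymptotic, or it exceeds the worst-case lower bound by logarithmic factors.
- **(l2) Loose in the limit.** The coefficient of $\log B$ is not optimal for general joint distributions of reward and cost.
- **(l3) Tied to a cost scale.** The policy or its bound involves the smallest expected cost, the cost range, or known moments.

**Contributions.** (1) We derive a time-uniform confidence bound for a ratio of expectations that needs no information about the costs. (2) We introduce $\lambda$-UCB, which sets its confidence levels from the share of its spending that went into exploration. (3) We prove a finite-budget regret bound (Theorem 4) and matching lower bounds (Theorem 6). This resolves (l1) and (l3). (4) We show that the same policy resolves (l2) (Theorem 5).

The results are theoretical. The absolute constants in our finite-budget bounds are very large, and we report no experiments.

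## 2 Problem definition

Each arm $k$ has its own iid sequence of reward-cost pairs $(R,C)\in[0,1]\times[0,\infty)$, independent of the other arms. The means are $\mu_k^r$ and $\mu_k^c>0$, and $\mathbb E_kC^2<\infty$. Reward and cost may be dependent. Let arm 1 have the largest ratio, and put
$$\lambda_k=\frac{\mu_k^r}{\mu_k^c},\quad \lambda^*=\lambda_1,\quad \Delta_k=\lambda^*-\lambda_k,\quad v_k=\frac{\mathbb E_k(\lambda^*C-R)^2}{\mu_k^c},\quad \kappa_k=\frac{\mathbb E_kC^2}{\mu_k^c}.$$
We refer to the second moment $v_k$ as the variance per unit cost. We assume that some gap is positive and write $\Delta_{\min}$ for the smallest positive gap.

At step $t$ the player picks $k_t$ and pays $c_t$. Let $S_t=\sum_{s<t}c_s$. Step $t$ takes place if $S_t<B$, and $T_B$ is the last such step. With $n_k(t)$ the number of plays of arm $k$ in the first $t$ steps, the regret is, as in [2],
$$\text{Regret}=\sum_{k}\mu_k^c\Delta_k\,\mathbb E[n_k(T_B)].$$

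We assume $B\ge\max_k\kappa_k$. For costs in $[0,1]$, this holds whenever $B\ge1$. In that case we also have $v_k\le\lambda_k+\lambda^{*2}$, and the loss against an optimal policy is at most $\text{Regret}+\lambda^*$.

The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

## 3 Related work

Tran-Thanh et al. [1] introduced Budgeted MABs. Logarithmic regret under random costs was obtained in [3, 4, 5], among others. Three works come closest to ours.

- Badanidiyuru et al. [6] prove regret $\tilde{\mathcal O}(\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})$ for bounded costs and a known budget, where OPT is the optimal total reward. They show that this is tight up to logarithmic factors. Their model allows several resources and a time limit, whereas ours has a single resource.
- Watanabe et al. [7] attain the optimal coefficient of $\log B$ for Bernoulli rewards and costs.
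- Cayci et al. [8] identify the variance of $R-\lambda^*C$ as the relevant quantity and prove $\mathcal O(\log B)$ bounds in terms of it. Their policies use a lower bound on the expected costs, together with known ranges or second moments. They allow unbounded rewards and negative costs, which we do not.

The analysis of $\omega$-UCB [2] treats a normal approximation as exact, even for small samples. As a result, its regret bound does not hold on all instances.

**Example 2 ($\omega$-UCB).** Fix the exploration parameter $\rho>0$ of $\omega$-UCB and let $\ell\ge1$. Arm 1 has independent Bernoulli rewards and costs with means $1/2$ and $1/(4\ell)$. Arm 2 always returns $(1/2,1/(2\ell))$, so its index is always at least $\ell$.

Let $n=\lfloor 2\rho\log(4\ell B)/\ell\rfloor+1$. With probability $(8\ell)^{-n}$, the first $n$ observations of arm 1 all equal $(0,1)$. With $z^2=2\rho\log t$, its reward and cost bounds after $n$ plays are then $z^2/(n+z^2)$ and $n/(n+z^2)$. Its index $z^2/n$ stays below $\ell$ for $t\le4\ell B$, and for large $B$ the game is over by then. Hence
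$$\text{Regret}\ge\ell(B-n)(8\ell)^{-n}=\Omega\big(B^{1-2\rho\log(8\ell)/\ell}\big).$$
For every $\rho$, the exponent tends to 1 as $\ell$ grows.

Our policy borrows several ideas.

- Lowering the confidence level to remove logarithms goes back to MOSS [9]. Lattimore [10] lets this level depend on the other arms. For unit costs and unit-variance Gaussian rewards, he obtains guarantees of the kind we seek.
- Two indices are combined in [11, 12].
- Our betting bound uses the dual divergence of Honda and Takemura [13] and the mixture martingale of Agrawal et al. [14].
- Testing a ratio through its residuals is due to Fieller [15].
- Medians over groups of observations are used for bandits in [16, 8]. Our Lemma 3 uses a truncation in the style of Catoni [17].

## 4 Our policy

We first define $\lambda$-UCB and then bound its regret.

### 4.1 $\lambda$-UCB

The index of an arm is the smaller of two bounds. A median bound controls the regret at finite budgets, and a betting bound controls its limit. Fix $a=200$ and $L=10^{22}$.

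**Bound from one stream.** Given observations $(R_i,C_i)_{i\le n}$, let $G_n=\sum_iR_i$ and $Z_n=\sum_iC_i$. Let $\hat\lambda_n=G_n/Z_n$, with $\hat\lambda_n=0$ if $Z_n=0$. For a precision $\varepsilon>0$, set
$$u_n(\varepsilon)=\hat\lambda_n+\varepsilon\quad\text{if}\quad \varepsilon Z_n\ge L\max\Big\{1,\sqrt{\textstyle\sum_i((\hat\lambda_n+\varepsilon)C_i-R_i)^2}\Big\},$$
and $u_n(\varepsilon)=\infty$ otherwise. The cost of reaching precision $\varepsilon$ on arm $k$ is governed by
$$h_k(\varepsilon)=\frac{\sigma_k^2}{\varepsilon^2}+\frac1\varepsilon+\kappa_k,\qquad \sigma_k^2=\frac{\mathbb E_k(\lambda_kC-R)^2}{\mu_k^c}.$$

**Theorem 1 (Time-uniform UCB for a ratio).**

(a) For observations of arm 1 and $0<\varepsilon\le d$,
$$\Pr[\exists n:\ u_n(\varepsilon)\le\lambda^*-d+\varepsilon]\le7300\,(Ld/\varepsilon)^{-1/4}.$$

(b) For observations of any arm $k$ and $x,\varepsilon>0$,
$$\Pr\big[\exists n\ge xh_k(\varepsilon)/\mu_k^c:\ u_n(\varepsilon)\notin[\lambda_k,\lambda_k+2\varepsilon]\big]\le40L^2/x.$$

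*Proof.* See Appendix A.2. ∎

From now on, $\varepsilon$ and $d$ (without subscript) range over the integer powers of two.

**Median bound.** For odd $m\ge a$, deal the first $n$ observations of arm $k$ cyclically into $m$ streams. Let $U_{k,n}(\varepsilon,m)$ be the median of the $m$ stream bounds. A larger $m$ gives higher confidence.

To choose $m$, the policy keeps an account of its exploration. Let $\hat\lambda(s)$ be the empirical ratio of arm $k_s$, computed from all its observations before step $s$. Let $\Omega_{k_s}(s)$ be its index at that step. Call play $s$ *$\varepsilon$-exploratory* if $\Omega_{k_s}(s)>\hat\lambda(s)+3\varepsilon$, and put
$$A_t(\lambda,\varepsilon)=\sum_{s<t}c_s\,\mathbb 1\{s\text{ is }\varepsilon\text{-exploratory},\ \hat\lambda(s)\ge\lambda-11\varepsilon\}.$$
A pair $(\varepsilon,m)$ is *admissible* for arm $k$ at step $t$ if $U=U_{k,n_k(t-1)}(\varepsilon,m)$ is finite and
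$$e^{m/a}A_t(U,\varepsilon)\ge S_t.\tag{1}$$
Thus low confidence suffices when exploring competitive arms at this precision has already taken a large share of the spending.

The bound $\Omega_k^{\rm med}(t)$ is the smallest $U$ over admissible pairs, or $\infty$ if there is none. The minimum exists because only finitely many pairs give a value below any fixed number.

**Betting bound.** Let $f(t)=(t+2)\log^2(t+2)$. From the observations of arm $k$, define
$$W_{k,n}(\lambda)=\int_0^1\prod_{i\le n}\big(1+\theta(\lambda C_i-R_i)\big)\,d\theta,\qquad \Omega_k^{\rm bet}(t)=\inf\{\lambda\ge0:W_{k,n_k(t-1)}(\lambda)\ge f(t)\}.$$

**Arm selection.** With any fixed tie-breaking rule, $\lambda$-UCB plays
$$k_t\in\arg\max_k\Omega_k(t),\qquad \Omega_k(t)=\min\{\Omega_k^{\rm med}(t),\Omega_k^{\rm bet}(t)\}.$$
The policy does not use $B$, so in the analysis we may let it run forever.

### 4.2 Regret analysis

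We bound the cost of exploration and the time for which the best arm is underestimated, and then derive the regret. Call a play $s$ of arm $k$ *$\varepsilon$-accurate* if $|\hat\lambda(s)-\lambda_k|\le\varepsilon$.

**Theorem 2 (Cost of exploratory plays).** Let $\mathcal W$ be a set of arms whose ratios differ by at most $8\varepsilon$, and let $H\ge\sum_{k\in\mathcal W}h_k(\varepsilon)$. There is a random variable $\Xi$ with $\|\Xi\|_{3/2}\lesssim H$ and the following property. For every $t$, the plays of $\mathcal W$ in steps $1,\dots,t$ that are both $\varepsilon$-accurate and $\varepsilon$-exploratory cost at most $\Xi\log(e+S_t/H)$ in total.

*Proof.* See Appendix A.3. ∎

Suppose that an admissible pair $(\varepsilon,m)$ of arm 1 gives $U<\lambda^*$. We call this an *error of scale $d$*, where $d\le\lambda^*-U+\varepsilon<2d$. Since $U\ge\varepsilon$, we have $\varepsilon\le d\le\lambda^*$. Let $D_d$ be the supremum of $S_t$ over the steps with an error of scale $d$, or zero if there is none.

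**Theorem 3 (Duration of errors).** For every $d\le\lambda^*$,
$$\mathbb E D_d\lesssim H(d):=\sum_kh_k(\max\{d,\Delta_k\}).$$

*Proof.* See Appendix A.4. ∎

These two bounds give our main result.

**Theorem 4 (Finite-budget regret).** Define
$$\Phi_B=\inf_{\delta>0}\Big\{\delta B+\sum_{k=1}^K\frac{v_k}{d_k}\log\frac{e\,d_k}{\delta}\Big\},\qquad d_k=\max\{\Delta_k,\Delta_{\min},\delta\}.$$
On every instance and for every $B\ge\max_k\kappa_k$, $\lambda$-UCB satisfies
$$\text{Regret}\lesssim\Phi_B+K\log\Big(e+\frac{\lambda^*B}{K}\Big).$$

*Proof.* See Appendix A.5. ∎

The bound does not change when costs and budget are expressed in another unit. It involves neither a cost range nor $\min_k\mu_k^c$.

For comparison, [2] charges a suboptimal arm a number of plays proportional to
$$N_k\log\frac{2B}{\min_j\mu_j^c},\qquad N_k=\frac{(1+g_k)^2}{g_k^2}\max\Big\{\frac{\operatorname{Var}_kR}{(1-\mu_k^r)^2},\frac{\operatorname{Var}_kC}{(\mu_k^c)^2}\Big\},\qquad g_k=\mu_k^c\Delta_k.$$
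The triangle inequality gives $\operatorname{Var}_k(\lambda^*C-R)\le g_k^2N_k$, and hence $v_k/\Delta_k\le g_k(1+N_k)$. Our coefficient for this arm is therefore at most the regret of $1+N_k$ plays. It can be much smaller when reward and cost are positively correlated. Unlike the bound in [2], $\Phi_B$ has a term for the optimal arm, and it stays bounded as the gaps vanish.

**Corollary 1 (Worst-case regret).** $\lambda$-UCB satisfies
$$\text{Regret}\lesssim\sqrt{B\textstyle\sum_kv_k}+K\log(e+\lambda^*B/K).$$
For costs in $[0,1]$, writing $\mathrm{OPT}=\lambda^*B$,
$$\text{Regret}\lesssim\min\big\{\mathrm{OPT},\ \sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\big\}.$$

*Proof.* The function $x\mapsto x^{-1}\log(ex/\delta)$ decreases on $[\delta,\infty)$. Hence $\Phi_B\le\inf_\delta(\delta B+\sum_kv_k/\delta)=2\sqrt{B\sum_kv_k}$.

For the second claim, Lemma 1 in the appendix gives $\text{Regret}\le3\,\mathrm{OPT}$, which settles the case $\mathrm{OPT}\le K$. Otherwise use $v_k\le\lambda^*+\lambda^{*2}$ and $K\log(e+\mathrm{OPT}/K)\le2\sqrt{K\,\mathrm{OPT}}$. ∎

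For a single resource, this is the rate of [6] with all logarithmic factors removed and with an unknown budget. The guarantee costs nothing in the limit.

**Theorem 5 (Asymptotic regret).** Let $I_k=\max_{\theta\in[0,1]}\mathbb E_k\log(1+\theta(\lambda^*C-R))$. Then $\lambda$-UCB satisfies
$$\lim_{B\to\infty}\frac{\text{Regret}}{\log B}=\sum_{k:\Delta_k>0}\frac{\mu_k^c\Delta_k}{I_k}.$$
If a policy has regret $B^{o(1)}$ on all instances, the limit inferior of its ratio is at least this sum. The same holds within the class of instances with costs in $[0,1]$.

*Proof.* See Appendix A.6. The lower bound adapts the classical argument of [18, 13]. ∎

## 5 Lower bounds

Both terms of Theorem 4 are needed. A *two-point arm* with scale $b_k\in(0,1]$ returns $(b_k,0)$ with probability $\lambda_k/(1+\lambda_k)$, and $(0,b_k)$ otherwise. It has $v_k=b_k(\lambda_k+\lambda^{*2})$. Such arms therefore realize every profile of ratios and positive variances that is possible with costs in $[0,1]$.

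**Theorem 6 (Tightness).** Let $B\ge1$.

(a) Let $\nu$ be a two-point instance with a unique optimal arm, all $\Delta_k\le\lambda^*/2$, and $\Phi_B(\nu)\le\lambda^*B$. There is a finite set $\mathcal N\ni\nu$ of two-point instances such that:

- Each $\nu'\in\mathcal N$ differs from $\nu$ in at most two arms, has best ratio at most $3\lambda^*$, and satisfies $\Phi_B(\nu')\le10\,\Phi_B(\nu)$.
- Every policy, even one that knows $B$ and $\mathcal N$, has $\text{Regret}\gtrsim\Phi_B(\nu)$ on some member of $\mathcal N$.

(b) Suppose that a policy has regret at most $A\sqrt{KB}$ on all instances with costs in $[0,1]$ and $\lambda^*\le1$. Then there are instances with $\lambda^*=1/2$ and arbitrarily small $\Phi_B$ on which
$$\text{Regret}\ge\frac{K-1}{8}\log\frac{B}{256A^2K}.$$

*Proof.* See Appendix A.7. ∎

By part (a), the worst regret of $\lambda$-UCB on $\mathcal N$ matches that of the best policy designed for $\mathcal N$, up to a constant factor and the additive logarithmic term. For sufficiently small gaps, $\Phi_B=2\sqrt{B\sum_kv_k}$. The square-root term of Corollary 1 is thus tight for each such variance profile, whenever $\Phi_B\le\lambda^*B$.

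## 6 Conclusions

$\lambda$-UCB combines a tight variance-dependent bound at finite budgets, the optimal worst-case rate, and the optimal asymptotic constant. It requires only bounded rewards and nonnegative costs with a finite second moment. Two questions remain open: whether the same guarantees hold with moderate constants, and whether they extend to several resources.

## Appendix A: Proofs and derivations

### A.1 Auxiliary results

**Maximal inequalities.** The sample means $\bar Y_n$ of iid variables form a reverse martingale. For $x,N>0$, Doob's inequalities give
$$\Pr\big[\sup_n|\bar Y_n|>x\big]\le\frac{\mathbb E|Y|}{x},\qquad \Pr\big[\sup_{n\ge N}|\bar Y_n-\mathbb EY|\ge x\big]\le\frac{\operatorname{Var}Y}{Nx^2},\qquad \big\|\sup_{n\ge N}|\bar Y_n|\big\|_2\le2\|\bar Y_{\lceil N\rceil}\|_2.\tag{2}$$

**Properties of $h_k$.** We have $\mu_k^c\le\kappa_k\le h_k(x)$, and $h_k(x/y)\le y^2h_k(x)$ for $y\ge1$. The inequality $(\lambda^*C)^2\le2(\lambda^*C-R)^2+2R$ gives $\kappa_k\le2v_k/\lambda^{*2}+2/\lambda^*$. Also $\sigma_k^2\le2v_k+2\Delta_k^2\kappa_k$. Therefore
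$$h_k(x)\le8\big(v_k/x^2+1/x\big)\qquad\text{for }x>0\text{ with }\Delta_k\le x\le\lambda^*.\tag{3}$$

A set of plays is *predictable* if membership of play $t$ is determined before its outcome is seen.

**Lemma 1 (Overshoot).** Consider a predictable set of plays of arms with $\kappa_k\le\kappa$, and let $F$ be its total cost. Suppose that, before each of these plays, the earlier ones have cost at most $Y$ in total, where $Y\ge0$ is any random variable. Then $\mathbb EF\le2\mathbb EY+\kappa$. If $Y$ is a constant $H\ge\kappa$, then $\|F\|_2\le3H$.

*Proof.* By monotone convergence, it suffices to consider finitely many steps. Let $c_{\max}$ be the largest selected cost. Then $F\le Y+c_{\max}$. Summing over the selected plays, predictability gives $\mathbb Ec_{\max}^2\le\mathbb E\sum c_t^2\le\kappa\,\mathbb EF$. Thus
$$\mathbb EF\le\mathbb EY+\sqrt{\kappa\,\mathbb EF}\le\mathbb EY+(\kappa+\mathbb EF)/2,$$
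which is the first claim. For $Y=H$, we get $\mathbb EF\le3H$ and $\|F\|_2\le H+\sqrt3H$. ∎

In particular, the whole game costs at most $3B$ in expectation, and $\mathbb ET_B\le3B/\min_k\mu_k^c$.

We also need a known quantitative form of the Hsu–Robbins theorem [19]:
$$\sum_{n\ge1}\Pr[|\bar Y_n-\mathbb EY|>x]\lesssim\operatorname{Var}(Y)/x^2.\tag{4}$$
To verify it, take $\mathbb EY=0$, $x=1$ and $s=\mathbb EY^2$. The terms with $n<2s$ sum to at most $2s$. For $n\ge2s$, the variable $Y\mathbb 1\{|Y|\le n\}$ has mean at most $1/2$ in absolute value. Markov's inequality for the fourth moment then bounds the $n$-th term by a constant times
$$n\Pr[|Y|>n]+n^{-3}\,\mathbb E[Y^4\mathbb 1\{|Y|\le n\}]+s^2/n^2.$$
Each of these three terms sums to $\mathcal O(s)$ over $n\ge\max\{1,2s\}$.

**Lemma 2 (Inaccurate plays).** For the sequence of arm $k$, let $O_k(x)=\sum_{n\ge0}C_{n+1}\mathbb 1\{|\hat\lambda_n-\lambda_k|>x\}$. Then $\mathbb EO_k(x)\lesssim h_k(x)$.

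*Proof.* Write $\mu=\mu_k^c$. For $n\ge1$, we have $|\hat\lambda_n-\lambda_k|\le x$ whenever
$$Z_n\ge n\mu/2\quad\text{and}\quad|\lambda_kZ_n-G_n|\le xn\mu/2.\tag{5}$$
Since $C_{n+1}$ is independent of $\hat\lambda_n$, Eq. (4) gives $\mathbb EO_k(x)\lesssim\mu+\kappa_k+\sigma_k^2/x^2$. ∎

**Validity of the betting bound.** The process $W_{1,n}(\lambda^*)$ is a nonnegative martingale starting at 1, and $W_{1,n}(\lambda)$ is nondecreasing in $\lambda$. By Ville's inequality,
$$\sum_{t\ge1}\Pr[\Omega_1^{\rm bet}(t)<\lambda^*]\le\sum_{t\ge1}1/f(t)\le2.\tag{6}$$

### A.2 Proof of Theorem 1

The next lemma controls all sample sizes at once, with no factor for the number of scales.

**Lemma 3.** Let $X_i\ge-1$ be iid with mean zero. Put $\Sigma_n=\sum_{i\le n}X_i$ and $V_n=\sum_{i\le n}X_i^2$. For $\alpha,z>0$,
$$\Pr\big[\exists n:\ \alpha n\le\Sigma_n\le2\alpha n,\ \ \Sigma_n\ge z,\ \ zV_n\le\Sigma_n^2\big]\le144/z.$$

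*Proof.* For $y\ge2$, let $q_y(x)=x-x^2/y$ if $x\le y/2$, and $q_y(x)=y/4$ otherwise. For $x\ge-1$,
$$x-x^2/y\le q_y(x)\le x,\qquad |q_y(x)|\le\tfrac32\min\{|x|,y/2\},\qquad \partial_yq_y(x)=\min\{x^2,y^2/4\}/y^2.$$
Hence $\psi(y)=-\mathbb Eq_y(X)$ is nonnegative and nonincreasing. Integrating the derivative gives $\psi(y)-\psi(2y)\ge\mathbb E\min\{X^2,y^2/4\}/(2y)$, so
$$\operatorname{Var}q_y(X)\le\tfrac92\,y\,(\psi(y)-\psi(2y)).$$

Suppose the event occurs at $n\in[N,2N)$, where $N$ is a power of two. Then $z\le\Sigma_n\le4\alpha N$, so $y:=8\alpha N/z\ge2$. Moreover,
$$\sum_{i\le n}q_y(X_i)\ge\Sigma_n-\frac{\Sigma_n^2}{zy}\ge\frac{\Sigma_n}2\ge\frac{\alpha N}2.$$
The centered sum is thus at least $N(\alpha/2+\psi(y))$. By Kolmogorov's inequality, the probability that this happens for some $n<2N$ is at most
$$\frac{72\alpha}{z}\cdot\frac{\psi(y)-\psi(2y)}{(\alpha/2+\psi(y))^2}\le\frac{72\alpha}{z}\Big(\frac1{\alpha/2+\psi(2y)}-\frac1{\alpha/2+\psi(y)}\Big).$$
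Doubling $N$ doubles $y$, so these bounds telescope to at most $144/z$. ∎

**Part (a).** Write $\mu^r,\mu^c$ for the means of arm 1. Put $z=Ld/\varepsilon$ and $M=z^{1/4}$. We show that
$$\Pr[\exists n:\ u_n(\varepsilon)<\infty,\ \lambda^*-\hat\lambda_n\in[d,2d)]\le1157/M.\tag{7}$$
Summing (7) over $d,2d,4d,\dots$ proves the claim, because $1157/(1-2^{-1/4})<7300$.

We may assume $M\ge4$. By (2), with probability at least $1-5/M$,
$$Z_n\le Mn\mu^c\quad\text{and}\quad G_n+1\ge n\mu^r/M\qquad\text{for all }n.\tag{8}$$
Indeed, the first condition fails with probability at most $1/M$. The second can fail only if $G_n/n<\mu^r/2$ for some $n>M/\mu^r$. This has probability at most $4/M$, since $\operatorname{Var}R\le\mu^r$.

Assume (8), take $n$ as in (7), and let $\lambda=\hat\lambda_n+\varepsilon\le\lambda^*$. Then $\lambda Z_n=G_n+\varepsilon Z_n\ge n\mu^r/M$. It follows that $Z_n\ge n\mu^c/M$ and $\lambda\ge\lambda^*/M^2$.

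Let $X_i=\lambda^*C_i-R_i$. Then $\Sigma_n=(\lambda^*-\hat\lambda_n)Z_n\ge dZ_n\ge z$, and $\varepsilon Z_n/L\le\Sigma_n/z$. Write
$$X_i=\frac{\lambda^*}{\lambda}(\lambda C_i-R_i)+\frac{\lambda^*-\lambda}{\lambda}R_i.$$
Using $u_n(\varepsilon)<\infty$ and $\sum_iR_i^2\le G_n\le\lambda Z_n$, we obtain
$$V_n\le\frac{2M^4\Sigma_n^2}{z^2}+2M^2\Sigma_n\le\frac{4M^2}{z}\Sigma_n^2.$$

Finally, $\Sigma_n/n\in[d\mu^c/M,\,2dM\mu^c]$. At most $2M$ intervals of the form $[\alpha,2\alpha]$ cover this range. Apply Lemma 3 to each of them, with $z/(4M^2)$ in place of $z$. The total probability is at most $5/M+2M\cdot576M^2/z=1157/M$.

**Part (b).** Write $\mu=\mu_k^c$ and $h=h_k(\varepsilon)$. We may assume $x\ge40L^2$. By (2), with probability at least $1-8/x$, condition (5) holds with precision $\varepsilon$ for all $n\ge xh/\mu$. For these $n$, we then have $\hat\lambda_n+\varepsilon\in[\lambda_k,\lambda_k+2\varepsilon]$ and $\varepsilon Z_n\ge x/2\ge L$.

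Each squared residual in the definition of $u_n$ is then at most $Y_i=2(\lambda_kC_i-R_i)^2+8\varepsilon^2C_i^2$, and $\mathbb EY_i\le8\varepsilon^2h\mu$. By (2), with probability at least $1-32L^2/x$, we have $\bar Y_n\le x\varepsilon^2h\mu/(4L^2)$ for all $n$. For $n\ge xh/\mu$, this gives
$$L^2\sum_{i\le n}Y_i\le(\varepsilon n\mu/2)^2\le(\varepsilon Z_n)^2.$$
Hence $u_n(\varepsilon)=\hat\lambda_n+\varepsilon$. The two failure probabilities sum to at most $40L^2/x$. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** For each $k$ and $\varepsilon$ there is a random variable $Q_k(\varepsilon)$ with $\|Q_k(\varepsilon)\|_{3/2}\lesssim h_k(\varepsilon)$ and the following property. For all $n\ge0$ and odd $m\ge a$, if $U_{k,n}(\varepsilon,m)\notin[\lambda_k,\lambda_k+2\varepsilon]$, then the first $n+1$ plays of arm $k$ cost at most $mQ_k(\varepsilon)$.

*Proof.* Write $\mu,h$ as above. Let $Y$ be the supremum of 1 and of $n\mu/(mh)$ over all pairs $(n,m)$ whose median lies outside the interval.

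Suppose $Y>2x$ with $x\ge1$. Then some such pair has at least $\lfloor n/m\rfloor\ge xh/\mu$ observations in every stream, and more than half of its stream bounds lie outside the interval. For fixed $m$ the streams are independent. For $x\ge320L^2$, Theorem 1(b) therefore gives
$$\Pr[Y>2x]\le\sum_{m\ge a}2^m(40L^2/x)^{m/2}\lesssim x^{-a/2}.$$
Hence $\|Y\|_6\lesssim1$.

By (2), $J=\sup_{n\ge h/\mu}Z_n/(n\mu)$ satisfies $\|J\|_2\le2\sqrt{1+\kappa_k/h}\le3$. For a pair as above, $n+1\le n':=\lfloor mYh/\mu\rfloor+1$, and $h/\mu\le n'\le2mYh/\mu$. So $Z_{n+1}\le2mYJh$. Take $Q_k(\varepsilon)=2YJh$ and apply Hölder's inequality. ∎

To prove the theorem, call the plays in its statement *counted*. They form a predictable set. Let $F$ be the cost of the counted plays made while the earlier counted plays cost less than $H$ in total. Lemma 1 gives $\|F\|_2\le3H$.

Fix $t$, and let $m$ be the least odd integer with $m\ge a\log(e+S_t/H)$. Consider any other counted play $s\le t$, say of arm $k$, and let $U=U_{k,n_k(s-1)}(\varepsilon,m)$.

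Suppose $U\le\lambda_k+2\varepsilon$. Every earlier counted play had empirical ratio at least $\lambda_k-9\varepsilon\ge U-11\varepsilon$. So $A_s(U,\varepsilon)\ge H$, and $(\varepsilon,m)$ is admissible. Then $\Omega_k(s)\le\lambda_k+2\varepsilon\le\hat\lambda(s)+3\varepsilon$, which contradicts that play $s$ is exploratory.

Thus $U>\lambda_k+2\varepsilon$. By Lemma 4, arm $k$ has cost at most $mQ_k(\varepsilon)$ up to and including step $s$. Since $m\le3a\log(e+S_t/H)$, the theorem holds with $\Xi=F+3a\sum_{k\in\mathcal W}Q_k(\varepsilon)$. ∎

### A.4 Proof of Theorem 3

Fix $d$ and a pair $(\varepsilon,m)$ with $y=d/\varepsilon\ge1$.

**Step 1: Probability of an error.** Let $E$ be the event that more than half of the $m$ streams of arm 1 have, at some time, a bound of at most $\lambda^*-d+\varepsilon$. An error of scale $d$ with this pair implies $E$. The event $E$ depends only on the sequence of arm 1. By Theorem 1(a) and the choice of $L$,
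$$\Pr[E]\le\big(4\cdot7300\,(Ly)^{-1/4}\big)^{m/2}\le e^{-m}y^{-m/8}.\tag{9}$$

**Step 2: The account during an error.** Suppose the error occurs at step $t$ with value $U$. Then $U>\lambda^*-2d$, so every play $s$ included in $A_t(U,\varepsilon)$ has $\hat\lambda(s)>\lambda^*-13d$. Put $H'=676y^2H(d)$, so that $\sum_{k:\Delta_k<26d}h_k(\varepsilon)\le H'$. We split the included plays into four groups.

1. Plays of arm 1 cost at most $mQ_1(\varepsilon)$ by Lemma 4, since $U<\lambda_1$.
2. Plays of an arm with $\Delta_k\ge26d$ have $\hat\lambda(s)-\lambda_k>\Delta_k/2$. They cost at most $O_k(\Delta_k/2)$.
3. Plays of any other arm $k\ne1$ that are not $\varepsilon$-accurate cost at most $O_k(\varepsilon)$.
4. The remaining plays are $\varepsilon$-accurate and $\varepsilon$-exploratory, and their arms have $\Delta_k<26d$. Partition the arms with such gaps into at most $4y$ fixed sets whose ratios differ by at most $8\varepsilon$. Theorem 2 applies to each set with $H'$.

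Let $O$ be the sum of the bounds in groups 2 and 3, divided by $H'$. It is independent of $E$, and $\mathbb EO\lesssim1$ by Lemma 2. Let $\xi$ be the sum of $mQ_1(\varepsilon)$ and the variables $\Xi$ from group 4, divided by $H'$. Then $\|\xi\|_{3/2}\lesssim my$. Neither $O$ nor $\xi$ depends on $t$ or $U$.

**Step 3: Duration.** With $x=S_t/H'$, admissibility (1) yields
$$x\le e^{m/a}\big(O+\xi\log(e+x)\big).$$
Since $\log(e+x)\lesssim x^{1/5}$ for $x\ge1$, it follows that
$$x\lesssim e^{5m/(4a)}\big(1+O+\xi^{5/4}\big).$$
Independence and Hölder's inequality give
$$\mathbb E\big[\mathbb 1_E(1+O+\xi^{5/4})\big]\lesssim(my)^{5/4}\Pr[E]^{1/6}.$$

**Step 4: Summation.** Summing over all pairs and using (9),
$$\mathbb ED_d\lesssim H(d)\sum_{m\ge a}\ \sum_{y\in\{1,2,4,\dots\}}m^{5/4}\,e^{5m/(4a)-m/6}\,y^{13/4-m/48}.$$
For $a=200$, the exponent of $y$ is below $-0.9$, and the exponential factor decays geometrically in $m$. The double sum is therefore a finite absolute constant. ∎

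### A.5 Proof of Theorem 4

Fix $\delta>0$. If $\delta>\lambda^*$, then $\text{Regret}\le3\lambda^*B\le3\delta B$. Otherwise let $\delta'=\max\{\delta,\Delta_{\min}\}$. Suboptimal arms with $\Delta_k<\delta'$ have $\Delta_k<\delta$, so they contribute at most $3\delta B$. Group the other suboptimal arms into the nonempty classes
$$\mathcal W_\varepsilon=\{k:\ \Delta_k\ge\delta',\ 8\varepsilon\le\Delta_k<16\varepsilon\},\qquad H_\varepsilon=\sum_{k\in\mathcal W_\varepsilon}h_k(\varepsilon).$$

**Decomposition.** Suppose a play of $k\in\mathcal W_\varepsilon$ is $\varepsilon$-accurate but not $\varepsilon$-exploratory. Then $\Omega_1(t)\le\Omega_k(t)\le\lambda_k+4\varepsilon\le\lambda^*-4\varepsilon$. So every play $t\le T_B$ of $\mathcal W_\varepsilon$ belongs to one of four predictable sets.

1. It is not $\varepsilon$-accurate. By Lemma 2, these plays have expected cost $\lesssim H_\varepsilon$.
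2. It is $\varepsilon$-accurate and $\varepsilon$-exploratory. By Theorem 2, the expected cost is $\lesssim\varphi(H_\varepsilon)$, where $\varphi(x)=x\log(e+B/x)$.
3. $\Omega_1^{\rm bet}(t)<\lambda^*$. By (6), the expected cost is at most $2\max_{k\in\mathcal W_\varepsilon}\mu_k^c\le2H_\varepsilon$.
4. $\Omega_1^{\rm med}(t)\le\lambda^*-4\varepsilon$. There is then an error of scale at least $4\varepsilon$, so $S_t\le\sum_{4\varepsilon\le d\le\lambda^*}\min\{B,D_d\}$. By Lemma 1 and Theorem 3, the expected cost is $\lesssim H_\varepsilon+\sum_{4\varepsilon\le d\le\lambda^*}\min\{B,H(d)\}$.

We multiply by the gap bound $16\varepsilon$, sum over the classes, and exchange the order of summation:
$$\text{Regret}\lesssim\delta B+\sum_\varepsilon\varepsilon\,\varphi(H_\varepsilon)+\sum_{\delta'/4<d\le\lambda^*}d\min\{B,H(d)\}.\tag{10}$$

**First sum.** Let $w_\varepsilon=\sum_{k\in\mathcal W_\varepsilon}v_k/\Delta_k$ and $K_\varepsilon=|\mathcal W_\varepsilon|$. By $h_k(\varepsilon)\le256\,h_k(\Delta_k)$ and (3), we have $\varepsilon H_\varepsilon\lesssim w_\varepsilon+K_\varepsilon$. The function $\varphi$ is increasing and concave with $\varphi(0)=0$. Therefore
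$$\varepsilon\,\varphi(H_\varepsilon)\lesssim w_\varepsilon\log\Big(e+\frac{B\varepsilon}{w_\varepsilon}\Big)+K_\varepsilon\log\Big(e+\frac{B\varepsilon}{K_\varepsilon}\Big).$$
Since $\sum\varepsilon\le\lambda^*$ and $\sum K_\varepsilon\le K$, Jensen's inequality bounds the sum of the second terms by $K\log(e+\lambda^*B/K)$.

For the first terms, put $y=\varepsilon/\delta>1/16$. From $e+B\varepsilon/w\le(e+y^2)(1+\delta B/(yw))$ we get
$$w_\varepsilon\log\Big(e+\frac{B\varepsilon}{w_\varepsilon}\Big)\le w_\varepsilon\log(e+y^2)+\frac{\delta B}y\le2\sum_{k\in\mathcal W_\varepsilon}\frac{v_k}{d_k}\log\frac{e\,d_k}\delta+\frac{\delta B}y.$$
Here we used $d_k=\Delta_k$ on $\mathcal W_\varepsilon$. The values $1/y$ sum to at most 32.

**Second sum.** By (3), $H(d)\lesssim\sum_kv_k/\max\{d,\Delta_k\}^2+K/d$. Summing over powers of two,
$$\sum_{d>\delta'/4}\frac{d}{\max\{d,\Delta_k\}^2}\lesssim\frac1{d_k},\qquad \sum_{d\le\lambda^*}\min\{dB,K\}\lesssim K\log\Big(e+\frac{\lambda^*B}K\Big).$$

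Inserting these bounds into (10) and taking the infimum over $\delta$ proves the theorem. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Fix a suboptimal arm $k$ and $0<I<I_k$. The objective defining $I_k$ is concave in $\theta$ and continuous on $[0,1)$. We can therefore choose a closed interval $J\subset(0,1)$ of positive length and a power of two $\zeta<\lambda^*$ such that
$$Y_i=\frac1{|J|}\int_J\log\big(1+\theta((\lambda^*-\zeta)C_i-R_i)\big)\,d\theta$$
has mean larger than $I$. Its variance is finite. By Jensen's inequality, $\log W_{k,n}(\lambda^*-\zeta)\ge\log|J|+\sum_{i\le n}Y_i$. By (4), the number $N$ of indices $n$ with $\log W_{k,n}(\lambda^*-\zeta)<nI$ has finite mean.

A play of arm $k$ at a step $t\le T_B$ with $\Omega_k(t)>\lambda^*-\zeta$ requires $W_{k,n_k(t-1)}(\lambda^*-\zeta)<f(T_B)$. There are at most $1+N+\log f(T_B)/I$ such plays.

Every other play of arm $k$ has $\Omega_1(t)\le\lambda^*-\zeta$. By (6) and Lemma 1, the expected number of these plays is at most
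$$2+\Big(\kappa_k+2\sum_{\zeta\le d\le\lambda^*}\mathbb ED_d\Big)\Big/\mu_k^c.$$
This is finite by Theorem 3 and does not depend on $B$.

By concavity, $\mathbb E\log f(T_B)\le\log f(\mathbb ET_B)\le(1+o(1))\log B$. Letting $I\uparrow I_k$ gives the upper bound.

**Change of measure.** Let $s_k$ be the cost spent on arm $k$, with the last play truncated so that $\sum_ks_k=B$. Let $E_k=\{s_k\le B/2\}$. Consider two instances that differ only in arm $k$, with laws $\nu_k$ and $\nu_k'$. For any policy, the chain rule for relative entropy and the data-processing inequality give
$$\mathbb E[n_k(T_B)]\,\mathrm{KL}(\nu_k,\nu_k')\ge\Pr[E_k]\log\frac1{\Pr'[E_k]}-\log2.\tag{11}$$

**Lower bound.** Let $k$ be suboptimal and $X=\lambda^*C-R$. Let $\theta>0$ attain $I_k$. Optimality gives $\mathbb E_k[X/(1+\theta X)]\ge0$, with equality if $\theta<1$. Hence
$$p:=1-\mathbb E_k\frac1{1+\theta X}=\theta\,\mathbb E_k\frac X{1+\theta X}\ge0.$$
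Under the probability law $\tilde\nu=(1+\theta X)^{-1}\nu_k+p\,\delta_{(1,0)}$, the mean of $X$ is $p/\theta-p=0$.

For $\zeta\in(0,1)$, let $\nu_k'=(1-\zeta)\tilde\nu+\zeta\delta_{(1,0)}$. This law makes arm $k$ uniquely optimal, and $\mathrm{KL}(\nu_k,\nu_k')\le I_k-\log(1-\zeta)$. Its cost has positive mean. The cost also has a finite second moment, since $(1+\theta X)^{-1}\le1$ when $\lambda^*C\ge1$. Costs in $[0,1]$ remain in $[0,1]$.

If the regret is $B^{o(1)}$ on both instances, Markov's inequality gives $\Pr[E_k]\to1$ and $\Pr'[E_k]\le B^{-1+o(1)}$. Applying (11) and letting $\zeta\to0$ gives $\liminf\mathbb E[n_k(T_B)]/\log B\ge1/I_k$. This applies in particular to $\lambda$-UCB, so its limit exists. ∎

### A.7 Proof of Theorem 6

**Part (a): The instances.** Let $\Gamma(\delta)$ be the sum in the definition of $\Phi_B(\nu)$. It is positive, continuous and nonincreasing, so some $\delta$ satisfies $\Gamma(\delta)=\delta B$. Fix this $\delta$ and the corresponding $d_k$. Then $\delta B\le\Phi_B(\nu)\le2\delta B$, and all $d_k\le\lambda^*$.

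Keeping all scales $b_k$ fixed, let $\mathcal N$ consist of:

- the instance $\nu$;
- for each $k$, the instance $\nu^k$ in which arm $k$ has ratio $\lambda^*+d_k$;
- for $i\ne j$ with $d_i=d_j=d_1$, the instance $\nu^{ij}$ obtained from $\nu^i$ by giving arm $j$ the ratio $\lambda^*+2d_1$.

In each of these, the best ratio is at most $3\lambda^*$. At the same $\delta$, no $d_k$ decreases, and no $v_k$ grows by more than a factor 9. Hence $\Phi_B(\nu')\le10\delta B\le10\Phi_B(\nu)$ on $\mathcal N$.

**Part (a): One arm.** Suppose that a policy has regret at most $\gamma\delta B$ on all of $\mathcal N$, where $\gamma\le1/(8e)$.

Raise the ratio of arm $k$ from $\lambda_k$ to some $\ell\in[\lambda^*,\lambda^*+2d_k]$. The $\chi^2$ bound on relative entropy gives
$$\frac{\mathrm{KL}(\nu_k,\nu_k')}{\mu_k^c}\le\frac{(\ell-\lambda_k)^2}{b_k\,\ell\,(1+\lambda_k)}\le\frac{18d_k^2}{v_k}.$$
Suppose that the raised instance lies in $\mathcal N$ and that all its other arms have gap at least $d_k$. Then $\Pr'[E_k]\le2\gamma\delta/d_k$. If also $\Pr[E_k]\ge1/2$ before raising, Eq. (11) yields
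$$\mu_k^c\,\mathbb E[n_k(T_B)]\ge\frac{v_k}{36d_k^2}\log\frac{d_k}{8\gamma\delta}.\tag{12}$$

**Part (a): All arms.** Call arm $j$ *exceptional* if $\Pr[E_j]<1/2$ under $\nu$. The complements of the events $E_j$ are disjoint, so at most one arm is exceptional. If $\Delta_{\min}>\delta$, then $\Pr[E_1]\le2\gamma$, so arm 1 is exceptional. For every non-exceptional arm, (12) applies to the pair $\nu,\nu^k$. We bound the terms of $\Gamma(\delta)$ in three groups.

1. Non-exceptional arms with $\Delta_k\ge\delta$ have $d_k=\Delta_k$. By (12), their terms sum to at most 36 times the regret on $\nu$, hence to at most $36\gamma\delta B$.
2. The other non-exceptional arms have $d_k=\delta$. The total cost is at most $2B$, so by (12) their terms sum to at most $72\delta B/\log(1/(8\gamma))$.
3. An exceptional arm $j$ has $\Delta_j\le4\gamma\delta$, so $d_j=d_1$. Choose $i\ne j$ with $d_i=d_1$, namely arm 1 or an arm with gap $\Delta_{\min}$. Under $\nu^i$, arm $j$ has gap at least $d_j$, so $\Pr[E_j]\ge1-2\gamma$. Applying (12) to $\nu^i,\nu^{ij}$ bounds its term by $36\gamma\delta B$.

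Altogether,
$$\delta B=\Gamma(\delta)\le\delta B\Big(72\gamma+\frac{72}{\log(1/(8\gamma))}\Big).$$
This is false for a sufficiently small absolute constant $\gamma$. For that $\gamma$, the regret exceeds $\gamma\delta B\ge\gamma\Phi_B(\nu)/2$ on some member of $\mathcal N$.

**Part (b).** We may assume $B\ge256A^2K$. For $b\in(0,1]$, let arm 1 always return $(b/2,b)$, and let the other arms always return $(0,b)$. Then $\lambda^*=1/2$ and $\Phi_B\le\sqrt{BKb}$, which tends to zero with $b$.

Change arm $k\ne1$ so that it returns $(1,0)$ with probability $b/(1+b)$, and $(0,b)$ otherwise. Its ratio becomes 1, and $\mathrm{KL}(\nu_k,\nu_k')=\log(1+b)\le b$. All positive gaps in both instances are at least $1/2$. Hence $1-\Pr[E_k]$ and $\Pr'[E_k]$ are both at most $4A\sqrt{K/B}\le1/4$. By (11),
$$b\,\mathbb E[n_k(T_B)]\ge\frac14\log\frac B{256A^2K}.$$
Multiplying by $\Delta_k=1/2$ and summing over $k\ne1$ proves the claim. ∎
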